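# The Central Limit Theorem in Differential Privacy: A Proof by Hand

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central limit theorem of Sommer, Meiser and Mohammadi says that, after $n$ independent compositions, the finite part of a privacy loss distribution is within Kolmogorov distance $0.4748\,\gamma/(\sigma^3\sqrt n)$ of a Gauss distribution. Its difficulty lies in one cited result, the Berry–Esseen inequality with constant 0.4748, whose known proofs rest on numerical optimization by computer. We give a self-contained proof of the whole theorem, with the same constant, that can be checked by hand. We compare the privacy loss with a fair coin before comparing it with a Gauss distribution. What remains is four elementary integral estimates and one moment inequality. No case distinction on the number of compositions or on the moments is needed.

**Keywords:** differential privacy, privacy loss, composition, Berry–Esseen inequality

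## 1 Introduction

When a mechanism is run several times independently, its privacy losses add up. Sommer, Meiser and Mohammadi [12, Theorem 4] used this to show that three numbers, the *privacy loss class*, describe a composed mechanism up to an explicit error.

Their proof identifies the composed privacy loss distribution as a convolution and then quotes the Berry–Esseen inequality with Shevtsova's constant 0.4748 [11]. The first step is elementary. The second has no shortcut specific to privacy, because the theorem in turn implies that inequality (Appendix A). A simpler proof at full strength must therefore simplify the Berry–Esseen step and keep the constant.

### 1.1 Contribution

(*a*) We prove the Berry–Esseen inequality for identically distributed summands with the constant $1.19/\sqrt{2\pi}=0.47474\ldots$. We use only calculus, the inequalities of Jensen and Cauchy–Schwarz, and textbook Fourier analysis. To our knowledge, this is the first proof of a constant at most 0.4748, for all $n$ and all distributions, that needs no computer.

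(*b*) We deduce every assertion of [12, Theorem 4] without using any lemma of that paper or any normal approximation theorem.

**Informal Theorem 1:** *Under $n$ independent compositions, the mean and variance of the finite privacy loss are multiplied by $n$. Its distribution function differs from the matching Gauss distribution function by less than $0.4748\,\gamma/(\sigma^3\sqrt n)$.*

## 2 Overview

Let $X$ be the standardized finite privacy loss, and let $\beta=\mathbb E|X|^3$.

**Two sources of error:** A sum of copies of $X$ deviates from a Gauss distribution because it may live on a lattice and because it may be skewed. We control these effects by $H=(\beta+\mathbb E|X|)/2$ and $d=\mathbb E|X^3-X|$. They cannot both be close to $\beta$. For example, a fair $\pm1$ coin has $H=\beta$ and $d=0$. Using this trade-off leaves enough room to estimate every integral in closed form.

**The detour through a coin:** The characteristic function $f$ of $X$ satisfies $|f'''+f'|\le d$, so it stays close to $\cos u$. At low frequencies we compare $f(u)^n$ with $\cos^n u$, and $\cos^n u$ with $e^{-nu^2/2}$.

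**Folding the high frequencies:** We reflect the upper half of the frequency range onto the lower half. The weights $1-x/\pi$ and $x/\pi$ in the smoothing kernel then add up to 1. This gives a main term $H/\sqrt{2\pi n}$ and four corrections, each of which we bound for all $n$ at once.

## 3 Related Work

Shevtsova [11] obtained 0.4748 by the method of Korolev and Shevtsova [5]. That proof separates three ranges of parameters. Small $\beta/\sqrt n$ is handled by an algorithm from earlier papers, and large $\beta/\sqrt n$ by a bound that uses only the variance. In between, nested Fourier integrals are numerically minimized over two smoothing parameters and maximized over $n$ and $\beta$. She later lowered the constant to 0.4690 (see [4]), which we do not match.

Esseen [3] showed that the constant is at least $0.4097\ldots$, and the trade-off between lattice span and skewness goes back to him. He and Cheng [4] prove his value for $n\ge2\lceil\exp(10^{17})\rceil$. Short proofs such as those presented by Vershynin [14] give an unspecified constant. Additivity of privacy losses is standard [2], and Dong, Roth and Su [1] prove a related limit theorem for trade-off functions.

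Several of our tools are known, although we prove all of them.

- Lemma 2 is Prawitz's smoothing inequality [8]. The majorant behind it is Beurling's function (see Vaaler [13]).
- The symmetrization bound (4) is essentially due to Prawitz [9]; see also [10].
- Approximation by fair coins comes from Mattner and Shevtsova [6], who treat smooth test functions. Lemma 3 is a variant of their Example 1.4.
- Lemma 5 compares level sets of the cosine and the Gauss function, in the spirit of Nazarov and Podkorytov [7].

The new part is the closed-form estimate of Lemma 6 and its combination with Lemma 7.

## 4 Privacy Loss Space and Fourier Space

This section states the definitions and tools. All proofs are in Appendix B.

### 4.1 Privacy Loss Distributions

**Definition 4.1** (following [12]). *Let $A=M(x_0)$ and $B=M(x_1)$ be the output distributions of a mechanism $M$ on a countable set. The* privacy loss *$\mathcal L(o)$ is $-\infty$ if $A(o)=0$, is $\infty$ if $A(o)>0=B(o)$, and is $\ln(A(o)/B(o))$ otherwise. In sums, $-\infty$ absorbs everything and $\infty$ absorbs the reals.*

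*The set of values of $\mathcal L$ is $\mathcal Y$. The* privacy loss distribution *$\omega$ is the law of $\mathcal L$ under $A$. The* inner distribution *$\bar\omega$ is $\omega$ conditioned on a finite loss. If $\bar\omega$ has mean $\mu$ and variance $\sigma^2$, the* privacy loss class *is $(\mu,\sigma^2,\omega(\infty))$. If $\omega(\infty)=1$, it is $(0,0,1)$.*

We put $\gamma=\mathbb E_{y\sim\bar\omega}|y-\mu|^3$. The notation of [12] leaves the centering implicit. The central moment is the one used in its proof, which applies a bound for zero-mean variables (Lemma 13 there).

**Notation.** Let $X,X_1,\dots,X_n$ be independent and identically distributed, with mean 0, variance 1 and finite third absolute moment. Let $\Phi$ be the standard normal distribution function, and put
$$\Delta=\sup_z\big|\Pr[X_1+\dots+X_n\le z\sqrt n]-\Phi(z)\big|.$$
Table 1 lists the other symbols. Since $t^3+t\ge2t^2$ for $t\ge0$, we have $H\ge1$, so $0<\kappa\le1$ and $0\le\theta<1$.

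| Role | Symbols |
|---|---|
| moments | $\beta=\mathbb E\lvert X\rvert^3,\quad r=\mathbb E\lvert X\rvert,\quad d=\mathbb E\lvert X^3-X\rvert$ |
| scale | $H=(\beta+r)/2,\quad \kappa=1/H,\quad \theta=1-\kappa^2,\quad R=1.34+0.3\,\theta$ |
| characteristic functions | $f(u)=\mathbb Ee^{iuX},\quad \varphi(x)=f(\kappa x)^n,\quad c(x)=\cos^n(\kappa x),\quad g(x)=e^{-n\kappa^2x^2/2}$ |
| Gauss integrals | $m_n=\sqrt{\pi/(2n)},\quad m=\int_0^\infty g=Hm_n$ |
| kernel | $s=x/\pi,\quad \ell(x)=1/x-\cot x,\quad S(x)=\sqrt{1+\ell(x)^2}$ |

**Table 1.** Notation

### 4.2 Smoothing

Let $k(x)=(1-s)\,e^{ix}/\sin x+1/\pi$ for $0<x<\pi$, and $k(x)=0$ for $x\ge\pi$.

**Lemma 1** (Kernel). *For $0<x\le\pi/2$,*
$$|k(x)-1/x|=(1-s)S(x),\qquad |k(\pi-x)|=sS(x),$$
$$S(x)\le1+x^2/12,\qquad |k(x)|\le1.04/x.$$

**Lemma 2** (Smoothing). $\displaystyle \pi\Delta\le\int_0^\infty\Big|k(x)\varphi(x)-\frac{g(x)}x\Big|\,dx.$

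### 4.3 Characteristic Functions

We need one bound on the distance to a coin, and a bound on $|f|$ in each half of the frequency range.

**Lemma 3** (Distance to a Coin). *For $u\ge0$, we have $|f(u)-\cos u|\le d\,(u-\sin u)$.*

**Lemma 4** (Modulus). *For $0\le x\le\pi/2$:*

(a) $|f(\kappa x)|\le\cos(\kappa x/R)$;

(b) $|f(\kappa(\pi-x))|^2\le e^{-x^2}+\theta\,(1-e^{-x^2})$.

The next lemma handles the powers of the cosine for all $n$ together.

**Lemma 5** (Cosine Integrals). *For every $n\ge1$:*

(a) $\displaystyle\int_0^{\pi/2}n(1-\cos u)\cos^{n-1}u\,du\le\frac{m_n}2$;

(b) $\displaystyle\int_0^{\pi/2}\frac{e^{-nu^2/2}-\cos^nu}{u^2}\,du\le\frac{m_n}{10}$.

## 5 The Central Limit Theorem

### 5.1 The Error Bound

Put
$$K_1=1.084+0.166\,\theta,\qquad K_2=0.0945\,R(R+1).$$
The first lemma below separates the two sources of error, and the second trades them against each other.

**Lemma 6** (Error Bound). $\sqrt{2\pi n}\;\Delta\le K_1H+K_2d$.

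**Lemma 7** (Moment Inequality). $K_1H+K_2d\le1.19\,\beta$.

Together they give
$$\Delta\le\frac{1.19}{\sqrt{2\pi}}\cdot\frac\beta{\sqrt n}<0.4748\,\frac\beta{\sqrt n}.\tag{1}$$

### 5.2 Privacy Loss under Composition

**Theorem 1** (Central Limit Theorem, [12, Theorem 4]). *Let $\omega_n$ and $\mathcal Y_n$ belong to the $n$-fold independent products of $M(x_0)$ and $M(x_1)$. Suppose that $\omega_1$ has class $(\mu,\sigma^2,\omega_1(\infty))$ with $\mu$ and $\sigma^2$ finite. Then*
$$\mathcal Y_n=\{y_1+\dots+y_n: y_j\in\mathcal Y_1\},\qquad \omega_n(y)=\omega_1^{*n}(y)\quad(y\in\mathbb R),$$
$$\omega_n(\infty)=1-(1-\omega_1(\infty))^n,\qquad\omega_n(-\infty)=0,$$
*and $\omega_n$ has class $(n\mu,n\sigma^2,\omega_n(\infty))$. If also $\sigma^2>0$ and $\gamma<\infty$, then for all real $z$,*
$$\left|\Pr_{y\sim\omega_n}[y\le z\mid y\ne\infty]-\Phi\Big(\frac{z-n\mu}{\sigma\sqrt n}\Big)\right|<0.4748\,\frac{\gamma}{\sigma^3\sqrt n}.$$
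*In particular, the standardized inner distribution converges to $\mathcal N(0,1)$, and uniformly in $z$,*
$$\sum_{-\infty<y\le z}\omega_n(y)-(1-\omega_n(\infty))\,\Phi\Big(\frac{z-n\mu}{\sigma\sqrt n}\Big)\longrightarrow0.$$

## 6 Conclusion and Future Work

One argument now covers all $n$ and all distributions. It replaces the three parameter ranges and the four-parameter numerical search behind the earlier proof. The only numerical work left is to evaluate some explicit constants, six terms of a series, and a convex function at two points.

Several of our estimates give up accuracy for brevity. For a fair coin, Lemma 6 yields the constant $1.084/\sqrt{2\pi}$, while the asymptotically correct value is $1/\sqrt{2\pi}$. It would be interesting to know how close to Esseen's constant a proof by hand can come, and whether the method extends to compositions of different mechanisms.

## A Example: Arbitrary Inner Distributions

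Let $\nu$ be a law on $\mathbb R$ with finite support. Choose $0<\tau\le1$ with $\tau\sum_ye^{-y}\nu(y)\le1$. Put $A(y)=\tau\nu(y)$ and $B(y)=\tau e^{-y}\nu(y)$, and place the remaining masses of $A$ and $B$ on two different extra outputs. The inner distribution is then $\nu$.

Hence Theorem 1 implies the Berry–Esseen inequality with constant 0.4748 for all laws of finite support. Approximation in $L^3$ extends it to all laws with positive variance and a finite third moment.

## B Proofs

We write $\operatorname{sinc}t=(\sin t)/t=\int_0^1\cos(\lambda t)\,d\lambda$. The partial fraction expansion of the cotangent gives
$$\frac{\ell(x)}x=\sum_{j\ge1}\frac2{j^2\pi^2-x^2}.\tag{2}$$
So $\ell(x)/x$ increases on $(0,\pi)$, with values $1/3$ at $0$ and $4/\pi^2$ at $\pi/2$. In particular $\ell'\ge\ell/x\ge1/3$. Integrating $\tan u\ge u$ gives
$$\cos u\le e^{-u^2/2}\qquad(0\le u\le\pi/2).\tag{3}$$

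### Proof of Lemma 1

The two identities follow from
$$k(x)=1/x+(1-s)(i-\ell(x)),\qquad k(\pi-x)=s\,(i+\ell(x)).$$
By (2), $S\le1+\ell^2/2\le1+8x^2/\pi^4\le1+x^2/12$.

For the last bound put $w=(1-s)x^2=\pi^2s^2(1-s)$, so that $w\le\pi^2s/4$. By (2), $x^2/3\le x\ell\le1$. Therefore
$$\begin{aligned}x^2|k|^2&\le(1-w/3)^2+(1-s)w=1+\tfrac w3\big(1-3s+\tfrac w3\big)\\&\le1+\tfrac{\pi^2}3s^2(1-s)(1-2.175s)\\&\le1+\tfrac{\pi^2}3\big(s(1-1.5875s)\big)^2\le1+\frac{\pi^2}{3\cdot6.35^2}<1.04^2.\end{aligned}$$
The last line uses $ab\le(a+b)^2/4$ twice, together with $s\le1/2$. □

### Proof of Lemma 2

For real $y$ define
$$\begin{aligned}G(y)&=\frac12+\frac1\pi\int_0^\pi\operatorname{Im}\big[k(x)e^{ixy}\big]dx\\&=\frac12+\frac1\pi\int_0^\pi(1-s)\frac{\sin(x(y+1))}{\sin x}\,dx+\frac{1-\cos\pi y}{\pi^2y},\end{aligned}$$
with removable singularities filled in by continuity. By Lemma 1, $k(x)-1/x$ is bounded on $(0,\pi)$. The Riemann–Lebesgue lemma and Dirichlet's integral thus give $G(-\infty)=0$ and $G(\infty)=1$.

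From $\sin(x(y+1))-\sin(x(y-1))=2\sin x\cos xy$ we obtain
$$G(y)-G(y-2)=\frac{1-\cos\pi y}{\pi^2}\Big(\frac2{y^2}+\frac1y-\frac1{y-2}\Big)=\frac{4(1-\cos\pi y)}{\pi^2y^2(2-y)}.$$
So $G(y)\ge G(y-2)\ge\dots\to0$ for $y<0$, and $G(y)\ge G(y+2)\ge\dots\to1$ for $y\ge0$. Hence $G\ge\mathbf 1_{[0,\infty)}$.

Let $W=\kappa(X_1+\dots+X_n)$ and $Z\sim\mathcal N(0,n\kappa^2)$. Their characteristic functions are $\varphi$ and $g$. The integrand defining $G$ is $O(1+|y|)$ uniformly in $x$, so Fubini's theorem gives
$$\Pr[W\ge z]\le\mathbb E\,G(W-z)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big[k(x)\varphi(x)e^{-ixz}\big]dx.$$
By Fourier inversion, $\Pr[Z\ge z]$ equals the right side with $g(x)/x$ in place of $k(x)\varphi(x)$. Hence
$$\Pr[W\ge z]-\Pr[Z\ge z]\le\frac1\pi\int_0^\infty|k\varphi-g/x|\,dx.$$
Likewise, applying the majorant to $-W$ gives
$$\Pr[W\le z]-\Pr[Z\le z]\le\frac1\pi\int_0^\infty|k\bar\varphi-g/x|\,dx.$$
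These two bounds control both signs of the error. Replacing $X$ by $-X$ exchanges the two integrals and changes none of $\Delta,\beta,r,d$. We fix the sign of $X$, here and in the statement of the lemma, so that the first integral is the larger one. All other lemmas hold for either sign. □

### Proof of Lemma 3

The function $h=f-\cos$ satisfies $h(0)=h'(0)=h''(0)=0$ and
$$(h'''+h')(t)=-i\,\mathbb E\big[(X^3-X)e^{itX}\big].$$
The right side has modulus at most $d$. The claim follows from the variation of constants formula
$$h(u)=\int_0^u\big(1-\cos(u-t)\big)(h'''+h')(t)\,dt.\qquad\square$$

### Proof of Lemma 4

Let $F=\operatorname{sinc}^2$. Differentiation gives $F''=2F\,(\ell^2+2\ell/x-1)$ on $(0,\pi)$. By (2), the bracket increases and changes sign before $\pi/2$. So $F$ is first concave and then convex on $[0,\pi]$, with its inflection point below $\pi/2$.

The tangent to $F$ at 2 is
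$$T(x)=0.99851\ldots-(0.39590\ldots)\,x.$$
It lies below $F$ on the convex part. Since $T(0)<F(0)$, it also lies below $F$ on the concave part. Let $q$ equal $T$ on $[0,2]$, $F$ on $[2,\pi]$, and 0 beyond $\pi$. Then $q$ is convex and nonincreasing, and $q\le F$. Put $\psi(x)=x^2q(x)$, and note that $\psi(\pi/2)>0.929$ and $\psi(2)>0.82$.

Let $D=X-X'$, where $X'$ is an independent copy of $X$. Then $\mathbb ED^2=2$ and
$$\mathbb E|D|^3\le\mathbb E\big[D^2(|X|+|X'|)\big]=2(\beta+r)=4H.$$
For $u\ge0$, Jensen's inequality with the weight $D^2/2$ gives
$$1-|f(u)|^2=\mathbb E[1-\cos uD]=u^2\,\mathbb E\Big[\frac{D^2}2F\Big(\frac{u|D|}2\Big)\Big]\ge u^2q(uH).$$
That is,
$$|f(\kappa x)|^2\le1-\kappa^2\psi(x)\qquad(x\ge0).\tag{4}$$

(a) By (4), it suffices to show $q(x)\ge R^{-2}F(\kappa x/R)$ on $[0,\pi/2]$. From $|\operatorname{sinc}'t|\le t/3$ we get $|F'|\le2/3$. The difference of the two sides therefore has derivative at most $-0.395+\frac23\cdot1.34^{-3}<0$. So only $x=\pi/2$ needs checking.

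There it is enough to show $\kappa\pi/(2R)\le t$, where $t=\arcsin(\kappa\sqrt{0.929})$. We have $\operatorname{sinc}t\le(2+\cos t)/3$, because $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$. Also $\cos t\le\frac5{12}+\frac35\cos^2t$. Hence
$$\frac{\kappa\pi}{2t}=\frac{\pi\operatorname{sinc}t}{2\sqrt{0.929}}\le\frac{1.63}3\Big(2+\frac5{12}+\frac35(1-0.929\kappa^2)\Big)\le1.64-0.3\kappa^2=R.$$

(b) By (4), it suffices to show $\psi(\pi-x)\ge1-e^{-x^2}$. For $x\le\pi-2$ the left side is $\sin^2x$, and (3) applies.

On $[\pi-2,\pi/2]$ both sides are concave. So the left side lies above its chord, and the right side lies below its tangent at $\pi/2$. At the two endpoints the chord exceeds 0.82 and 0.929, while the tangent is below 0.81 and 0.92. □

### Proof of Lemma 5

Let $V>0$ be a random variable with $\Pr[V>u]=e^{-nu^2/2}$, so that $\mathbb EV=m_n$. Put $U=\arccos e^{-V^2/2}$. Then $\Pr[U>u]=\cos^nu$ on $[0,\pi/2]$, and $U\le V$ by (3). Moreover,
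$$\tan^2\frac U2=\frac{1-\cos U}{1+\cos U}=\tanh\frac{V^2}4.\tag{5}$$

(a) The integral equals $\mathbb E\tan(U/2)$, which is at most $\mathbb EV/2$ by (5).

(b) The integral equals $\mathbb E[1/U-1/\min(V,\pi/2)]$. We show that the bracket is at most $V/10$. It decreases in $V$ for $V\ge\pi/2$, so we may assume $V\le\pi/2$.

The bound $\ell'(t)\ge1/3$ reads $t^{-2}\le\cot^2t+2/3$. Apply it at $t=U/2$, and use (5) and $\coth y\le1/y+y/3$. Since $V^2<3$, we get
$$\frac1{U^2}\le\frac1{V^2}+\frac16+\frac{V^2}{48}\le\Big(\frac1V+\frac V{10}\Big)^2.\qquad\square$$

### Proof of Lemma 6

For $0<x\le\pi/2$ write
$$k\varphi-\frac gx=k(\varphi-c)+\Big(k-\frac1x\Big)c-\frac{g-c}x.$$
Here $0\le c\le g$ by (3). So Lemma 1 gives
$$\Big|k\varphi-\frac gx\Big|\le\frac{1.04}x|\varphi-c|+(1-s)Sg+\Big(\frac1x-(1-s)S\Big)(g-c).$$
The coefficient of $g-c$ is at most $(x-x^2+x^3/\pi)/x^2\le0.34/x^2$. Indeed, on $[0,\pi/3]$ the cubic is at most $(1+(x-1)^3)/3<0.334$. On $[\pi/3,\pi/2]$ it is convex, and its value at $\pi/2$ is below 0.338.

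For $x>\pi/2$ we use $|k\varphi-g/x|\le|k\varphi|+g$, and we substitute $x\mapsto\pi-x$ in the integral of $|k\varphi|$. Lemmas 1 and 2 now give
$$\pi\Delta\le m+I_1+I_2+I_3+I_4,\tag{6}$$
where, with all integrals over $(0,\pi/2)$,
$$I_1=\int(S-1)g\,dx,\qquad I_2=0.34\int\frac{g-c}{x^2}\,dx,$$
$$I_3=\int sS\,\big(|\varphi(\pi-x)|-g(x)\big)\,dx,\qquad I_4=1.04\int\frac{|\varphi-c|}x\,dx.$$
Maximizing $te^{-t^2/2}$ and $t^3e^{-t^2/2}$ shows that, for all $x>0$,
$$x\,g(x)\le\sqrt{\tfrac2{\pi e}}\;m<0.484\,m,\qquad x^2|g'(x)|\le\sqrt{\tfrac2\pi}\,\big(\tfrac3e\big)^{3/2}m<0.926\,m.\tag{7}$$

*The kernel term $I_1$.* By Lemma 1 and (7),
$$I_1\le0.484\,m\int_0^{\pi/2}\frac x{12}\,dx<0.05\,m.$$

*The coin term $I_2$.* Substitute $u=\kappa x$ and apply Lemma 5(b). This gives
$$I_2\le0.034\,\kappa\,m_n=0.034\,(1-\theta)\,m.$$

*The high frequencies $I_3$.* Fix $x$ and let $b=e^{-x^2}+\theta(1-e^{-x^2})$. Define $\xi>0$ by $b=e^{-\kappa^2\xi^2}$. Lemma 4(b) says that $|\varphi(\pi-x)|\le g(\xi)$. We have
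$$\frac{1-e^{-x^2}}{\xi^2}=\frac{1-b}{-\ln b}=\int_0^1b^t\,dt.$$
The right side is concave in $b$. Bounding it by its tangent at $e^{-x^2}$ yields
$$\frac{x^2}{\xi^2}\le1+\theta\,\eta(x),\qquad\eta(x)=x^2\int_0^1te^{(1-t)x^2}dt=\frac{e^{x^2}-1-x^2}{x^2}.$$
Thus $x/\xi-1\le\theta\eta/2$. By (7),
$$g(\xi)-g(x)\le0.926\,m\,\max\Big(0,\frac1\xi-\frac1x\Big)\le0.926\,m\,\frac{\theta\,\eta(x)}{2x}.$$
Termwise integration gives
$$\int_0^{\pi/2}\Big(1+\frac{x^2}{12}\Big)\eta\,dx=\sum_{j\ge2}\frac{(\pi/2)^{2j-1}}{j!}\Big(\frac1{2j-1}+\frac{\pi^2}{48(2j+1)}\Big)<1.35.$$
Indeed, the first six terms are below 0.7257, 0.3656, 0.1630, 0.0630, 0.0213 and 0.0064. Each later term is less than a third of its predecessor. Therefore
$$I_3\le\frac{0.926\cdot1.35}{2\pi}\,\theta m\le0.2\,\theta m.$$

*The low frequencies $I_4$.* For $0<\lambda\le1$, the ratio $\sin(\lambda u/2)/\sin(u/2)$ is nondecreasing on $(0,\pi/2]$, because $t\cot t$ decreases. On that interval, therefore,
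$$\lambda^2\le\frac{1-\cos\lambda u}{1-\cos u}\le1-\cos\frac{\lambda\pi}2.$$
Integrate the right inequality over $\lambda\in(0,1)$, and then use the left one:
$$1-\operatorname{sinc}u\le\Big(1-\frac2\pi\Big)(1-\cos u)\le\Big(1-\frac2\pi\Big)\frac{1-\cos\lambda u}{\lambda^2}.\tag{8}$$

Now let $0<u\le\kappa\pi/2$ and $0\le t\le1$, and put $\lambda_t=1-t+t/R$. Lemma 4(a) and concavity of the cosine give $|(1-t)\cos u+tf(u)|\le\cos\lambda_tu$. Integrate the derivative of $z^n$ along the segment from $\cos u$ to $f(u)$. With Lemma 3 and (8), this gives
$$\frac{|f(u)^n-\cos^nu|}u\le d\Big(1-\frac2\pi\Big)\int_0^1\frac{n(1-\cos\lambda_tu)\cos^{n-1}(\lambda_tu)}{\lambda_t^2}\,dt.$$
Integrate over $u$ and apply Lemma 5(a) in the variable $\lambda_tu$. Since $\int_0^1\lambda_t^{-3}dt=R(R+1)/2$,
$$I_4\le1.04\Big(1-\frac2\pi\Big)\frac{R(R+1)}4\,d\,m_n\le K_2\,d\,m_n.$$

Inserting the four bounds into (6) gives $\pi\Delta\le(K_1H+K_2d)\,m_n$. Finally, $m_n/\pi=1/\sqrt{2\pi n}$. □

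### Proof of Lemma 7

Write $t=|X|$. We have $t^2/(t+2)\le(5t^2+1)/18$, since this is equivalent to $(t-1)^2(5t+2)\ge0$. By Cauchy–Schwarz,
$$\begin{aligned}d^2=\big(\mathbb E[\,|t-1|\,t(t+1)]\big)^2&\le\mathbb E\big[(t-1)^2(t+2)\big]\;\mathbb E\Big[t^3+\frac{t^2}{t+2}\Big]\\&\le(\beta-3r+2)\big(\beta+\tfrac13\big).\end{aligned}$$
Put $P=\frac32H-\frac16$ and $Q=2\beta+\frac23-P$. Then $Q-P=(\beta-3r+2)/2\ge0$, so $Q\ge P>0$. The last bound now reads
$$d^2+P^2\le Q^2.\tag{9}$$
Since $\kappa=\sqrt{1-\theta}\le1-\theta/2$,
$$K_1H+\frac{1.19}3=\frac{6K_1+2.38\kappa}{9-\kappa}\,P\le(K_3+0.595)\,P,\tag{10}$$
where
$$K_3=\frac{8.884-0.194\,\theta}{8+\theta/2}-0.595.$$
Both $K_2$ and $K_3$ are positive convex functions of $\theta\in[0,1]$. So $K_2^2+K_3^2$ is convex, and it suffices to bound it at the endpoints:

| $\theta$ | $K_2$ at most | $K_3$ at most | $K_2^2+K_3^2$ at most |
|---|---|---|---|
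| 0 | 0.2964 | 0.5155 | 0.3536 |
| 1 | 0.4092 | 0.4274 | 0.3502 |

Both values are below $0.595^2=0.354025$. By Cauchy–Schwarz and (9), $K_2d+K_3P\le0.595\,Q$. Together with (10), this gives
$$K_1H+K_2d\le0.595\,(P+Q)-\frac{1.19}3=1.19\,\beta.\qquad\square$$

### Proof of Theorem 1

The privacy loss of an output $(o_1,\dots,o_n)$ of the composition equals $\sum_j\mathcal L(o_j)$. If some $A(o_j)$ is 0, both quantities are $-\infty$. Otherwise, if some $B(o_j)$ is 0, both are $\infty$. In the remaining case the identity is additivity of the logarithm. This gives the formula for $\mathcal Y_n$. The formula also holds if $-\infty$ is adjoined to both sets, as in the supports of [12].

Under the product of $n$ copies of $A$, the losses $Y_j=\mathcal L(o_j)$ are independent with law $\omega_1$, and almost surely none is $-\infty$. Their sum is finite exactly when all of them are finite. This proves the formulas for $\omega_n(y)$ and $\omega_n(\pm\infty)$.

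If $\omega_1(\infty)=1$, then $\omega_n$ has class $(0,0,1)$, as claimed. Otherwise, condition on the product event that all $Y_j$ are finite. The $Y_j$ remain independent and now have law $\bar\omega_1$. Their sum has law $\bar\omega_n$, which therefore has mean $n\mu$ and variance $n\sigma^2$.

If $\sigma^2>0$ and $\gamma<\infty$, apply (1) to $X_j=(Y_j-\mu)/\sigma$, for which $\beta=\gamma/\sigma^3$. This gives the stated strict inequality, and hence convergence in distribution. Multiplying the inequality by $1-\omega_n(\infty)$ gives the last assertion. □
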